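\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\E}{\mathbb{E}}

\title{Equalizing Expected Points in Incomplete Round Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In an incomplete round robin tournament, each of $n$ teams meets $k$ opponents. Opponent sets of equal average strength can still be worth very different numbers of points. We determine how closely expected points can be equalized under the Elo model, when ratings lie in a fixed range and $n$ is a large multiple of $2k$. If the ratings follow a density bounded away from zero and infinity, the least possible envy between teams is $\exp(-\Theta(\sqrt k))$, for $k$ up to order $\log^2 n$. We also find the order of the exponent for every doubling distribution. For evenly spread ratings, $\Theta(\log^2 n)$ matches per team are necessary and sufficient for a draw in which a stronger team expects more points than a weaker team, whichever of the opponent sets they receive.
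\end{abstract}

\section{Introduction}\label{sec:intro}
An incomplete Round Robin (iRR) ranks $n$ teams in one table, although each team plays only $k$ of the others. The league phase of the UEFA Champions League is the best-known example. The format saves matches, but a team's position now depends on the opponents it is given.

\citet{WS} ask whether the table of an iRR truly reflects the strengths of the teams. They measure a draw by its \emph{bandwidth}, the largest difference in average strength between two opponent sets, and they call it fair if the bandwidth is $0$. They also point out that opponent sets with the same average need not be equally attractive.

This effect can be large. Suppose that many teams have equally spaced Elo ratings between $1200$ and $2000$, and that $k$ is even. Form groups of $k/2$ consecutive teams together with their mirror images around $1600$, and let the groups play each other in pairs. The bandwidth is $0$. Yet the best team expects about $91\%$ of the points against the central group, and only about $75\%$ against the extreme group. Using $k$ strength-based pots guarantees a difference of at most $1/k$ of the points. Over a whole season, this can still be a fixed part of the value of a win.

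We therefore study expected points directly. The \emph{envy} of a draw is the largest gain in expected points per match that a team could obtain by taking the opponent set of another team. A draw is \emph{faithful} if a stronger team always expects more points than a weaker team, whichever opponent sets of the draw the two receive. Throughout, the ratings lie in a fixed range and $n$ is large. Our constructions assume that $2k$ divides $n$, which is necessary for a draw with $k$ pots.

Our results are the following.
\begin{itemize}
\item Let the ratings follow a doubling distribution. We define an explicit parameter $\tau$ from the widths of the $k$ pots. As long as $\tau\le\log n$, every draw has envy at least $e^{-C\tau}$, and some draw with $k$ pots has envy at most $Ce^{-c\tau}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Table~\ref{tab:overview} gives examples.
\item Let the gaps between consecutive ratings be equal up to a constant factor. Then a faithful draw requires $k\ge c\log^2 n$, and one exists if $k\ge C\log^2 n$ (Theorem~\ref{thm:faithful}).
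\item If $k$ has a fixed divisor $d\ge3$, both constructions can be carried out with $k/d$ pots so that the draw is connected, has diameter $O(\log n)$, and can be played in $k$ rounds (Corollary~\ref{cor:connected}).
\end{itemize}
The constructions use no property of the Elo formula other than analyticity, so one draw equalizes expected points for many models at once.

\begin{table}[h]
\centering
\caption{Minimum envy for large $k$, when $2k$ divides $n$ and $\tau\le\log n$.}\label{tab:overview}
\smallskip
\begin{tabular}{ll}
\toprule
Distribution of the ratings, scaled to $[-1,1]$ & Minimum envy\\
\midrule
density bounded away from $0$ and $\infty$ & $\exp(-\Theta(\sqrt k))$\\
density comparable to $(1-x^2)^b$, with $b\ge0$ & $\exp(-\Theta(k^{1/(2b+2)}))$\\
any doubling distribution & $\exp(-\Theta(\tau))$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} contains the definitions. We prove the lower bound in Section~\ref{sec:lower} and the matching upper bound in Section~\ref{sec:upper}. Section~\ref{sec:faithful} treats faithful draws, Section~\ref{sec:conn} treats connectivity, and Section~\ref{sec:conclusion} concludes.

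\subsection{Literature}
Earlier work on fair draws balances the total strength of the opponents. When the strengths are $1,\dots,n$, this leads to regular distance magic graphs; see \citet{FKK}. \citet{WS} allow arbitrary strengths. They show that the existence of a fair draw can be decided in polynomial time for $k=2$ and is NP-complete for fixed $k\ge3$, and they study pots and connectivity. \citet{Sz} gives conditions on a schedule under which ranking by points agrees with ranking by estimated skill. We know of no earlier result on the optimal envy in expected points.

Our problem is related to Chebyshev-type quadratures, which are sets of equally weighted points that have the same first $t$ moments as a given measure. \citet{Be} showed that the uniform measure needs of order $t^2$ points. \citet{GP} found the order for all doubling weights, using a topological method of \citet{Ka}. The peaked polynomial in our lower bound comes from this line of work.

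These results produce a single good opponent set. A draw must use all teams equally often, so we need to write the whole measure as a mixture of quadratures. For $t=1$, this is the joint mixability problem of \citet{WW}. For the uniform measure and without pots, such a mixture can be obtained by rotating a spherical design of \citet{BRV} at random and projecting it onto an axis, as in \citet{Ku}. Theorem~\ref{thm:mixture} handles every doubling measure and places one point in each pot. For equally spaced numbers, Prouhet's classical partition gives $m$ groups with exactly equal moments up to degree $t$, but its groups have size $m^t$ \citep[see][]{Wr}.

We borrow two further ideas. Rounding while preserving linear constraints goes back to \citet{BF}, and its martingale form is the cube method of \citet{DT}. Passing rounding errors on to later variables is the principle of sigma-delta quantization; see \citet{Gu}.

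\section{Problem Description}\label{sec:problem}
The set of teams is $T=\{1,\dots,n\}$, with strengths scaled so that $-1\le s_1\le\dots\le s_n\le1$. A \emph{draw} is a simple $k$-regular graph on $T$, and the neighborhood $O_i$ is the \emph{opponent set} of team~$i$. For a set of teams $O$, we write $\av{f}{O}$ for the average of $f(s_j)$ over $j\in O$.

In the model of \citet{Elo}, a team of strength $y$ expects
\[
F(y,x)=\frac{1}{1+e^{a(x-y)}}
\]
points from a match against a team of strength $x$. The constant $a>0$ encodes the rating range; a range of $800$ corresponds to $a=\ln 10$. Team $i$ values an opponent set $O$ at $v_i(O)=\av{F(s_i,\cdot)}{O}$. If $i\in O$, that match counts as one against an equally strong team.

\begin{definition}
The \emph{envy} and the \emph{Elo bandwidth} of a draw are
\[
\varepsilon=\max_{i,j}\,\bigl(v_i(O_j)-v_i(O_i)\bigr),\qquad
\beta=\max_{i,j,l}\,\bigl(v_i(O_j)-v_i(O_l)\bigr).
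\]
The draw is \emph{faithful} if $v_i(O)>v_j(O')$ whenever $s_i>s_j$ and $O,O'$ are opponent sets of the draw.
\end{definition}

Our upper bounds hold for a stronger measure. Fix $0<\rho\le\pi/(2a)$. Let $\mathcal A$ be the class of functions that are real on $[-1,1]$, and are analytic and bounded by $1$ in the complex $\rho$-neighborhood of $[-1,1]$. The \emph{analytic bandwidth} of a draw is
\[
\beta^*=\sup_{f\in\mathcal A}\ \max_{j,l}\,\bigl(\av{f}{O_j}-\av{f}{O_l}\bigr).
\]
Since $F(y,\cdot)\in\mathcal A$ for all real $y$, we have $\varepsilon\le\beta\le\beta^*$.

When $p$ divides $n$ and $k$, the $p$ \emph{pots} are the blocks of $n/p$ consecutive teams. A draw \emph{has $p$ pots} if every opponent set contains $k/p$ teams from each of them. For $p=k$, a \emph{grouping} is a partition of $T$ into groups that each contain one team from every pot. The reductions of \citet{WS} use the following construction.

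\begin{observation}\label{obs:pair}
Let $2k$ divide $n$. Pair up the groups of a grouping, and let every team play all teams of the partner group. This gives a draw with $k$ pots whose opponent sets are the groups.
\end{observation}

Some assumption on the strengths is needed. If one team has strength $1$ and all others have strength $-1$, then every draw has envy of order $1/k$.

\begin{definition}
A probability measure $\mu$ on $[-1,1]$ is \emph{doubling}, with constant $D$, if $\mu([x-2r,x+2r])\le D\mu([x-r,x+r])$ for all $x\in[-1,1]$ and $r>0$. A list of $n$ strengths \emph{follows} $\mu$ if its empirical distribution function is everywhere within $n^{-1/3}$ of that of $\mu$.
\end{definition}

By the Dvoretzky--Kiefer--Wolfowitz inequality, independent samples from $\mu$ follow $\mu$ with probability tending to $1$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $a$, $\rho$, $D$, and other parameters declared fixed, as does the meaning of ``large $n$''. A doubling measure satisfies
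\begin{equation}\label{eq:doubling}
c\Bigl(\frac{|J|}{|J'|}\Bigr)^{C}\le\frac{\mu(J)}{\mu(J')}\le C\Bigl(\frac{|J|}{|J'|}\Bigr)^{c}
\qquad\text{for intervals }J\subseteq J'\subseteq[-1,1];
\end{equation}
see \citet{He}. In particular, it has full support and no atoms.

\begin{definition}
Let $P_1,\dots,P_k$ be the consecutive intervals of $\mu$-measure $1/k$. The \emph{angular length} of $[x,x']$ is $\arccos x-\arccos x'$. We define $\tau=\tau(k)$ by letting $1/\tau$ be the largest angular length among $P_1,\dots,P_k$.
\end{definition}

If the density of $\mu$ is comparable to $(1-x^2)^b$ with $b\ge0$, then the angle $\phi=\arccos x$ has density comparable to $(\sin\phi)^{2b+1}$. Hence $\tau$ has order $k^{1/(2b+2)}$, which is $\sqrt k$ for $b=0$.

Put $\Delta_u(x)=\sqrt{1-x^2}/u+1/u^2$. Integrating the sine shows that
\begin{equation}\label{eq:angular}
c\Delta_u(x)\le|J|\le C\Delta_u(x)\qquad\text{if $J$ has angular length $1/u$ and $x\in J$.}
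\end{equation}
By \eqref{eq:doubling}, $|P_i|\le Ck^{-c}$. Together with \eqref{eq:angular} and the definition of $\tau$, this gives
\begin{equation}\label{eq:ktau}
1\le\pi\tau\le k\le C\tau^C.
\end{equation}

Let $\Pi_t$ be the space of real polynomials of degree at most $t$, where $t\ge1$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $[-1,1]$. We use the following classical facts, also rescaled to other intervals \citep[see][]{BE,MT,Tr}.
\begin{enumerate}[(P1)]
\item For $q\in\Pi_t$, we have $\|q'\|_\infty\le t^2\|q\|_\infty$ and $\|q\|_\infty\le Ct^2\|q\|_1$.
\item For $q\in\Pi_t$, we have $\|\Delta_t\,q'\|_1\le C\|q\|_1$.
\item For $q\in\Pi_t$ and $z\in\mathbb C$, we have $|q(z)|\le(2|z|+1)^t\|q\|_\infty$.
\item For $f\in\mathcal A$, the truncated Chebyshev series $f_t\in\Pi_t$ satisfies $\|f-f_t\|_\infty\le Ce^{-ct}$ and $\|f_t'\|_\infty\le C$.
\end{enumerate}
We also use two forms of the Hahn--Banach theorem for a linear functional $e$ on $\Pi_t$. If $|e|\le\alpha\sum_i|L_i|$ for finitely many linear functionals $L_i$, then $e=\sum_i\alpha_iL_i$ with all $|\alpha_i|\le\alpha$. If $|e(q)|\le\int|q|W$ for all $q$, where $W\ge0$ is integrable with bounded support, then $e(q)=\int q\delta$ for some function $\delta$ with $|\delta|\le W$.

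\section{The envy of an arbitrary draw}\label{sec:lower}
In this section we show that every draw creates envy. A team in the interval $P_i$ of largest angular length has weight $1/k$ in any opponent set that contains it. This is too much for its part of the rating scale, and the excess is detected by a polynomial of degree $O(\tau)$. We then express that polynomial through the preferences of $O(\tau)$ teams.

\begin{lemma}\label{lem:peak}
Let $\mu$ be doubling, let $P$ be one of the intervals $P_i$ of angular length $1/\tau$, and let $x_0\in P$. There are an integer $t$ with $\tau\le t\le C\tau$ and a polynomial $f\in\Pi_t$ such that $0\le f\le2$ on $[-1,1]$, $f(x_0)\ge1$, and $\int f\,d\mu\le1/(4k)$.
\end{lemma}
\begin{proof}
Write $x_0=\cos\phi_0$ with $\phi_0\in[0,\pi]$. For positive integers $\ell$ and $u\ge\tau$, put
\[
\psi(\phi)=\Bigl(\frac{\sin(u\phi/2)}{u\sin(\phi/2)}\Bigr)^{2\ell},\qquad
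f(\cos\phi)=\psi(\phi-\phi_0)+\psi(\phi+\phi_0).
\]
Then $f\in\Pi_{\ell u}$, $0\le f\le2$, and $f(x_0)\ge1$. Moreover, $f(\cos\phi)\le2\bigl(\pi/(u|\phi-\phi_0|)\bigr)^{2\ell}$ on $[0,\pi]$.

Let $J_j=\{\cos\phi:\phi\in[0,\pi],\ |\phi-\phi_0|\le2^j/u\}$. By \eqref{eq:angular}, $|J_j|\le C4^j|J_0|$, so $\mu(J_j)\le C2^{Cj}\mu(J_0)$. Fixing a large enough $\ell$ and summing over $j$ gives $\int f\,d\mu\le C\mu(J_0)$.

Again by \eqref{eq:angular}, $|J_0|\le C(\tau/u)|P|$. Applying \eqref{eq:doubling} to $J_0\subseteq J_0\cup P$ yields
\[
\mu(J_0)\le C(\tau/u)^c\bigl(\mu(J_0)+1/k\bigr).
\]
It now suffices to take $u=\lceil C\tau\rceil$ with $C$ large, and $t=\ell u$.
\end{proof}

The next lemma uses the Hermite--Walsh formula for rational interpolation \citep[see][]{Wa}.

\begin{lemma}\label{lem:elo}
Let $y_1,\dots,y_r\in[-1,1]$ satisfy $|y_j-y_l|\ge|j-l|/r$, and let $f\in\Pi_t$ with $\|f\|_\infty\le2$. There are coefficients $\gamma_j$ such that
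\[
\sum_j|\gamma_j|\le C^{r+t}\qquad\text{and}\qquad
\Bigl\|f-\sum_j\gamma_jF(y_j,\cdot)\Bigr\|_\infty\le C^te^{-cr}.
\]
\end{lemma}
\begin{proof}
Substitute $Z=e^{ax}$ and $Y_j=e^{ay_j}$, so that $F(y_j,x)=Y_j/(Z+Y_j)$. These numbers lie in $I=[e^{-a},e^a]$. Let $\theta=\tanh a<1$ and
\[
b(z)=\prod_{j=1}^r\frac{z-Y_j}{z+Y_j}.
\]
On $I$, each factor has modulus at most $\theta$. Let $\Gamma$ be the circle $|z-1|/|z+1|=\theta'$, where $\theta'<1$ is close enough to $1$ in terms of $a$. Then $\Gamma$ lies in the right half-plane and encloses $I$, and each factor has modulus at least $\sqrt\theta$ on $\Gamma$.

The function $\tilde f(z)=f(a^{-1}\log z)$ is analytic in the right half-plane. By (P3), $|\tilde f|\le C^t$ on $\Gamma$. Define
\[
\Psi(Z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\tilde f(z)}{z-Z}\Bigl(1-\frac{b(Z)}{b(z)}\Bigr)dz.
\]
Cauchy's formula gives $|\tilde f-\Psi|\le C^t\theta^{r/2}$ on $I$.

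As a function of $Z$, the integrand is rational and vanishes at infinity. Its only poles are simple poles at the points $-Y_j$. Hence $\Psi(Z)=\sum_j\gamma_jY_j/(Z+Y_j)$, where $|\gamma_j|$ is at most $C^t\theta^{-r/2}$ times the modulus of the residue of $b$ at $-Y_j$. That modulus is
\[
2Y_j\prod_{l\ne j}\frac{Y_j+Y_l}{|Y_j-Y_l|}\le\frac{C^r\,r^{r-1}}{(j-1)!\,(r-j)!}\le C^r.\qedhere
\]
\end{proof}

We can now prove the lower bound. It needs neither pots nor divisibility.

\begin{theorem}\label{thm:lower}
Let the strengths follow a doubling measure, let $n$ be large, and let $\tau\le\log n$. Then every draw has envy at least $e^{-C\tau}$.
\end{theorem}
\begin{proof}
Put $g_j(y)=\av{F(y,\cdot)}{O_j}-\av{F(y,\cdot)}{T}$. Every team lies in $k$ opponent sets, so $\sum_jg_j(y)=0$ for all $y$. Since $F(x,y)+F(y,x)=1$, we also have $\sum_ig_i(s_i)=0$.

The definition of envy gives $g_j(s_i)\le g_i(s_i)+\varepsilon$. Averaging over $j$ shows that the right-hand side is nonnegative, so it also bounds the positive part of $g_j(s_i)$. Therefore
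\[
\sum_{i,j}|g_j(s_i)|=2\sum_{i,j}\max\{g_j(s_i),0\}\le2n^2\varepsilon.
\]

By \eqref{eq:ktau}, $k\le C\log^Cn$. Hence the interval $P$ of Lemma~\ref{lem:peak} contains the strengths of at least $n/(2k)$ teams. By double counting, at least $n/(2k)$ teams have an opponent among them. For one such team $j$, with $O=O_j$ and $g=g_j$, we have
\begin{equation}\label{eq:gsmall}
\frac1n\sum_i|g(s_i)|\le4k\varepsilon.
\end{equation}

Let $x_0\in P$ be the strength of a team in $O$, and take $t$ and $f$ from Lemma~\ref{lem:peak}. Then $\av fO\ge1/k$. The total variation of $f$ is at most $2t$, so $\av fT\le1/(4k)+2tn^{-1/3}\le1/(2k)$. Thus
\begin{equation}\label{eq:gap}
\av fO-\av fT\ge\frac1{2k}.
\end{equation}

By \eqref{eq:ktau}, we can take $r=\lceil Ct\rceil$ so that the error in Lemma~\ref{lem:elo} is at most $1/(8k)$. Divide $[-1,1]$ into $2r$ equal intervals. Since $r\le C\log n$, inequality \eqref{eq:doubling} shows that each contains the strengths of at least $cr^{-C}n$ teams. By \eqref{eq:gsmall}, we can choose from every second interval a strength $y_l$ with $|g(y_l)|\le Cr^Ck\varepsilon$. These points satisfy the hypothesis of Lemma~\ref{lem:elo}, and \eqref{eq:gap} gives
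\[
\frac1{4k}\le\Bigl|\sum_l\gamma_l\,g(y_l)\Bigr|\le C^{r+t}\cdot Cr^Ck\varepsilon.
\]
Since $t$, $r$ and $\log k$ are all at most $C\tau$, the theorem follows.
\end{proof}

\section{Draws with exponentially small envy}\label{sec:upper}
In Section~\ref{sec:continuum} we balance of order $\tau$ moments exactly for a continuum of teams. In Section~\ref{sec:finite} we pass to finitely many teams.

\subsection{A continuum of teams}\label{sec:continuum}
We begin with a standard coupling.

\begin{lemma}\label{lem:coupling}
Suppose that each of finitely many random variables has mean zero and takes its values in an interval of length $w$. Then they can be coupled so that their sum is at most $w$ in absolute value.
\end{lemma}
\begin{proof}
Write one variable as a nondecreasing function, and another as a nonincreasing function, of the same uniform variable. Their increments have opposite signs, so their sum again takes its values in an interval of length $w$. Continue by induction. The final sum has mean zero, which gives the claim.
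\end{proof}

\begin{theorem}\label{thm:mixture}
Let $\mu$ be doubling and let $t$ be an integer with $1\le t\le c\tau$. There is a random vector $(X_1,\dots,X_k)$ such that each $X_i$ has the law of $\mu$ conditioned on $P_i$, and almost surely
\[
\frac1k\sum_{i=1}^kf(X_i)=\int f\,d\mu\qquad\text{for all }f\in\Pi_t.
\]
\end{theorem}
\begin{proof}
We shrink the $k$ conditional laws to point masses by a martingale that preserves the first $t$ moments of their sum.

Say that a probability measure $\nu_i$ has \emph{type} $(h,\lambda)$ if it equals $e^g\mu$ on an interval $J_i\subseteq P_i$ of length $h|P_i|$, vanishes elsewhere, and $g$ is $(\lambda/|J_i|)$-Lipschitz. We use two operations.
\begin{itemize}
\item To \emph{halve} $\nu_i$, choose the left or right half of $J_i$ with probability equal to its $\nu_i$-mass, and condition on it. The new type is $(h/2,\lambda/2)$, and the expectation of the new measure is $\nu_i$.
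\item To \emph{tilt} $\nu_i$ by $\alpha\in[-\frac12,\frac12]$, multiply it by $1+\alpha(x-\bar x)/|J_i|$, where $\bar x$ is its mean. The result is a probability measure of type $(h,\lambda+1)$.
\end{itemize}
Initially $\nu_i$ is $\mu$ conditioned on $P_i$. We maintain the identity
\begin{equation}\label{eq:invariant}
\sum_i\int f\,d\nu_i=k\int f\,d\mu\qquad(f\in\Pi_t).
\end{equation}
A round starts with all measures of type $(h,2)$, and has two steps. First we halve the measures with odd index and tilt those with even index. Then we exchange the roles. During the round $\lambda\le3$, and afterwards all measures have type $(h/2,2)$. We now describe one step. Let $f\in\Pi_t$ and $q=f'$.

\emph{Runs.} A \emph{run} is a union of consecutive intervals $P_i$. By \eqref{eq:angular}, a run $R$ of at most $2B$ intervals satisfies $|R|\le CB^2(t/\tau)\Delta_t(x)$ for all $x\in R$. For a family of such runs with bounded overlap, (P2) therefore gives
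\begin{equation}\label{eq:runs}
\sum_R|R|\int_R|q'|\le CB^2\,\frac t\tau\,\|q\|_1.
\end{equation}

\emph{The effect of tilting.} Tilting $\nu_i$ by $\alpha$ adds $\alpha L_i(f)$ to $\int f\,d\nu_i$, where
\[
L_i(f)=\frac1{2|J_i|}\iint(x-x')\bigl(f(x)-f(x')\bigr)\,d\nu_i(x)\,d\nu_i(x').
\]
By the mean value theorem, $L_i(f)=q(\zeta)\operatorname{Var}(\nu_i)/|J_i|$ for some $\zeta\in J_i$. By \eqref{eq:doubling} and $\lambda\le3$, both outer thirds of $J_i$ have $\nu_i$-mass at least $c$. Hence $\operatorname{Var}(\nu_i)\ge c|J_i|^2$, and $|L_i(f)|\ge ch|P_i|\min_{P_i}|q|$.

For each tilted index $i$, let $R$ consist of $P_i$ and its neighbors. These runs cover $[-1,1]$, and $|R|\le C|P_i|$ by \eqref{eq:doubling}. Also $\int_R|q|\le|R|\min_{P_i}|q|+|R|\int_R|q'|$. We sum over $i$ and apply \eqref{eq:runs}. If $t/\tau$ is small enough, this gives
\begin{equation}\label{eq:capacity}
\sum_{i\text{ tilted}}|L_i(f)|\ge ch\|q\|_1.
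\end{equation}

\emph{The effect of halving.} Let $B$ be a constant, to be chosen below. Partition $[-1,1]$ into runs of between $B$ and $2B$ intervals, which is possible by \eqref{eq:ktau} if $\tau/t$ is large. By \eqref{eq:doubling}, every $P_i$ in a run $R$ has length at most $CB^{-c}|R|$.

Halving $\nu_i$ shifts its mean by a random amount of mean zero. The two possible shifts correspond to the two halves, and differ by at most $h|P_i|$. By Lemma~\ref{lem:coupling}, we can couple the choices within each run $R$ so that the shifts add up to at most $ChB^{-c}|R|$ in absolute value. This coupling does not depend on $f$.

Let $e(f)$ be the resulting change in the left-hand side of \eqref{eq:invariant}. On $R$, write $f(x)=q(x_R)x+f_R(x)$, where $x_R$ minimizes $|q|$ over $R$. The linear term contributes at most $ChB^{-c}\int_R|q|$ to $|e(f)|$. Since $|f_R'|\le\int_R|q'|$ on $R$, the other term contributes at most $h|R|\int_R|q'|$. By \eqref{eq:runs},
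\[
|e(f)|\le Ch\Bigl(B^{-c}+B^2\frac t\tau\Bigr)\|q\|_1.
\]

\emph{Compensation.} Choose $B$ large and then $t/\tau$ small. By \eqref{eq:capacity}, every outcome of the halving then satisfies $|e|\le\frac14\sum_i|L_i|$ on $\Pi_t$, where the sum is over the tilted indices. For each of the finitely many outcomes, choose coefficients with $e=\sum_i\alpha_iL_i$ and $|\alpha_i|\le\frac14$.

We tilt $\nu_i$ by $\E\alpha_i-\alpha_i$, where the expectation is over the current step. Since $\E e=0$, we have $\sum_i(\E\alpha_i)L_i=0$. Hence the tilts cancel $e$ and restore \eqref{eq:invariant}. They have mean zero, so every $\nu_i$ is preserved in expectation.

As the rounds are repeated, the nested intervals $J_i$ shrink to points $X_i$. Identity \eqref{eq:invariant} passes to the limit. By bounded convergence, the law of $X_i$ is the initial measure $\nu_i$.
\end{proof}

Lemma~\ref{lem:peak} shows that the range of $t$ in Theorem~\ref{thm:mixture} is optimal up to a constant factor.

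\subsection{Finitely many teams}\label{sec:finite}
\begin{theorem}\label{thm:upper}
Let the strengths follow a doubling measure, let $n$ be a large multiple of $2k$, and let $\tau\le\log n$. Then there is a draw with $k$ pots such that $\varepsilon\le\beta\le\beta^*\le Ce^{-c\tau}$.
\end{theorem}
\begin{proof}
We may assume that $\tau$ exceeds a large constant, since $\beta^*\le2$ always holds. Apply Theorem~\ref{thm:mixture} with $t=\lfloor c\tau\rfloor$, and take $m=n/k$ independent copies of the random vector.

By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, with positive probability the empirical distribution function of every coordinate is within $\sqrt{\log(4k)/(2m)}$ of its true distribution function. By \eqref{eq:ktau}, this is at most $n^{-1/3}$. Fix such an outcome, in which also no point is an endpoint of some $P_i$. The $n$ sampled points $x_1\le\dots\le x_n$ then follow $\mu$.

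Both $\mu([-1,x_j])$ and $\mu([-1,s_j])$ are within $n^{-1/3}$ of $j/n$. By \eqref{eq:doubling}, $|x_j-s_j|\le Cn^{-c}$. Replace each point $x_j$ by team $j$. The $m$ points in $P_i$ become the teams of pot $i$, so the $m$ vectors become a grouping. By (P4), every group $G$ and every $f\in\mathcal A$ satisfy
\[
\Bigl|\av fG-\int f\,d\mu\Bigr|\le Ce^{-ct}+Cn^{-c}\le Ce^{-c\tau}.
\]
Observation~\ref{obs:pair} completes the proof.
\end{proof}

\section{Faithful draws}\label{sec:faithful}
We now determine how many matches a faithful draw needs, for the following strengths.

\begin{definition}
Fix $K\ge1$. The strengths are \emph{evenly spread} if $s_1=-1$, $s_n=1$, and $1/(Kn)\le s_{i+1}-s_i\le K/n$ for all $i<n$.
\end{definition}

This includes the rescaled ranks used in the literature on distance magic graphs. Here a faithful draw needs Elo bandwidth $O(1/n)$, which the sampling in Section~\ref{sec:finite} does not reach. Instead, we split the teams themselves into halves repeatedly. Section~\ref{sec:signs} provides two lemmas for a single split, and Section~\ref{sec:split} gives the construction.

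\subsection{Moving errors away from the endpoints}\label{sec:signs}
For an interval $J$, put $\|q\|_J=\max_J|q|+\int_J|q'|$. Let $H=[-\frac12,\frac12]$. The first lemma makes a binary choice in many pots, so that the total error depends only on the middle of the rating scale. Its constants depend on the fixed parameter $M\ge1$.

\begin{lemma}\label{lem:signs}
Let $P_1,\dots,P_k$ be any consecutive intervals that partition $[-1,1]$ and have lengths in $[1/(Mk),M/k]$. Let $\mathcal I\subseteq\{1,\dots,k\}$ contain all odd indices. For $i\in\mathcal I$, let $\sigma_i^+$ be a positive and $\sigma_i^-$ a negative measure on $P_i$, both with absolute total mass in $[\eta/M,M\eta]$. If $k\ge Ct^2$, there are choices $\sigma_i\in\{\sigma_i^+,\sigma_i^-\}$ such that
\[
\Bigl|\sum_{i\in\mathcal I}\int q\,d\sigma_i\Bigr|\le C\eta\|q\|_H\qquad\text{for all }q\in\Pi_t.
\]
\end{lemma}
\begin{proof}
Let $B$ be a constant, to be chosen below, and put $u=\lfloor\sqrt{k/B}\rfloor$. Partition $[-1,1]$ into runs of between $B$ and $2B$ intervals. Their lengths lie between $1/(4Mu^2)$ and $2M/u^2$. By taking the constant in $k\ge Ct^2$ large, we may assume that $u\ge t$ and that all runs are shorter than $\frac14$. No other constant in this proof depends on $B$.

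\emph{An extrapolation inequality.} Let $R$ be a run containing a point below $-\frac12$. Let $x$ be its right endpoint and $J=[x,x+\frac14]$. We claim that
\begin{equation}\label{eq:push}
\|q\|_R\le C\int_J\frac{u^2\,|q(y)|}{(1+u^2|y-x|)^2}\,dy\qquad(q\in\Pi_u).
\end{equation}
Define $\kappa(y)=\bigl(\sin(u\phi)/(u\sin\phi)\bigr)^4$, where $\sin^2\phi=4(y-x)$. This is a polynomial in $y$ of degree $2u-2$. On $J$ it satisfies $0\le\kappa(y)\le C(1+u^2|y-x|)^{-2}$. All its zeros lie in $J$ and $\kappa(x)=1$, so $\kappa\ge1$ on $R$.

For $Q\in\Pi_{3u}$, (P1) gives $|Q^{(j)}(x)|\le(Cu^2)^j\max_J|Q|$. Since $|R|\le2M/u^2$, Taylor expansion at $x$ and (P1) yield
\[
\max_R\bigl(|Q|+u^{-2}|Q'|\bigr)\le C\max_J|Q|\le Cu^2\int_J|Q|.
\]
Taking $Q=\kappa$ shows that $|\kappa'|\le Cu^2$ on $R$. Now take $Q=q\kappa$. On $R$ we have $|q|\le|Q|$ and $|q'|\le|Q'|+|Q||\kappa'|$, which proves \eqref{eq:push}. The mirror image of \eqref{eq:push} holds for runs containing a point above $\frac12$.

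\emph{The procedure.} We process these outer runs from the two endpoints inward. Last, we process the union $R_0\subseteq H$ of the remaining runs as a single run. We maintain a function $\delta$, initially zero and supported on the unprocessed runs, such that
\begin{equation}\label{eq:debt}
\sum_{i\in\mathcal I\text{ processed}}\int q\,d\sigma_i=\int q\delta\quad(q\in\Pi_u),\qquad|\delta|\le C_0\eta u^2.
\end{equation}
The constant $C_0$ is determined below and depends only on $M$. We take $B\ge2C_0M^2$, so that $\int_{P_i}|\delta|\le\eta/(2M)$ for all $i$.

To process a run $R$, we build the signed measure $\omega=\delta(y)\,dy+\sum_i\sigma_i$ on $R$ from left to right. On reaching an index $i\in\mathcal I$, we give $\sigma_i$ the sign opposite to that of the mass accumulated so far in $R$, with an arbitrary sign if that mass is zero.

At each such moment, the accumulated mass is at most $(M+1/M)\eta$ in absolute value. Indeed, if this holds at $i$, then adding $\sigma_i$ leaves at most $M\eta$. The next index of $\mathcal I$ is at most $i+2$, and before it $\delta$ contributes at most $\eta/M$. It follows that the distribution function of $\omega$ is bounded by $4M\eta$. Integration by parts gives
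\begin{equation}\label{eq:parts}
\Bigl|\int_Rq\,d\omega\Bigr|\le4M\eta\|q\|_R.
\end{equation}

Suppose that $R$ is an outer run with inner endpoint $x$. By \eqref{eq:push}, \eqref{eq:parts} and the Hahn--Banach theorem, $\int_Rq\,d\omega=\int q\delta_R$ on $\Pi_u$, where
\[
|\delta_R(y)|\le\frac{C\eta u^2}{(1+u^2|y-x|)^2}.
\]
Here $\delta_R$ is supported between $x$ and $0$, hence on unprocessed runs. We set $\delta$ to zero on $R$ and add $\delta_R$. This preserves the identity in \eqref{eq:debt}. The endpoints of the runs are at least $1/(4Mu^2)$ apart, so the bounds on all the $|\delta_R|$ sum to at most $C_0\eta u^2$, for some $C_0$ depending only on $M$. This preserves the inequality in \eqref{eq:debt}.

For the last run, $\sum_{i\in\mathcal I}\int q\,d\sigma_i=\int_{R_0}q\,d\omega$, and \eqref{eq:parts} proves the lemma.
\end{proof}

The second lemma will allow us to cancel the remaining error using only $O(t)$ pots.

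\begin{lemma}\label{lem:sampling}
Let $N\ge Ct$, divide $[-1,1]$ into $N$ equal intervals, and choose a point $x_j$ in each. Then
\[
\|q\|_H\le C\,\frac tN\sum_{j=1}^N|q(x_j)|\qquad\text{for all }q\in\Pi_t.
\]
\end{lemma}
\begin{proof}
Let $V=\int_{-0.6}^{0.6}|q|$. By (P1) and (P3) on $[-0.6,0.6]$, we have $\|q\|_\infty\le C_1^tV$ for some constant $C_1$. By (P2) on the same interval, $\|q\|_H\le CtV$. It remains to bound $V$.

Let $\chi(x)$ be the probability that the average of $\lceil Ct\rceil$ independent $\pm1$ variables with mean $x$ lies in $[-0.7,0.7]$. This is a polynomial of degree at most $\lceil Ct\rceil$, with values in $[0,1]$ on $[-1,1]$. For large $C$, Hoeffding's inequality gives $\chi\ge\frac12$ for $|x|\le0.6$, and $\chi\le C_1^{-t}$ for $0.8\le|x|\le1$.

Put $Q=q\chi$ and $A=\int_{-0.8}^{0.8}|Q|$. Then $V\le2A$ and $\|Q\|_1\le A+V\le3A$. By (P2), $\int_{-0.9}^{0.9}|Q'|\le CtA$. Summing over those of the $N$ intervals that meet $[-0.8,0.8]$, we get
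\[
A\le\frac2N\sum_j|Q(x_j)|+\frac2N\,CtA.
\]
For large $N/t$, the last term is at most $A/2$. Hence $V\le2A\le\frac8N\sum_j|q(x_j)|$.
\end{proof}

\subsection{Splitting the pots}\label{sec:split}
\begin{lemma}\label{lem:grouping}
Let the strengths be evenly spread, let $t\ge\log_2n$ be an integer, and let $k\ge Ct^2$ divide $n$. There is a grouping in which every group $G$ satisfies
\[
|\av fG-\av fT|\le\frac{Ct^2}{kn}\,\|f'\|_\infty\qquad\text{for all }f\in\Pi_t.
\]
\end{lemma}
\begin{proof}
We may assume that $n/k\ge2$. Cut $[-1,1]$ midway between consecutive pots. This gives intervals $P_1,\dots,P_k$ with lengths between $1/(2Kk)$ and $K/k$.

A \emph{batch} of size $w$ is a tuple $S=(S_1,\dots,S_k)$, where $S_i$ consists of $w$ teams of pot $i$. Put $\Phi_S(f)=\sum_i\av f{S_i}$. We start at depth $0$ with the batch of all teams. Every batch of size $w\ge2$ is split into a batch $S'$ of size $w'=\lfloor w/2\rfloor$ and its complement $S''$. All splits occur at depths below $t$, and the final batches form a grouping.

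Let $N=C_2t$, where $C_2$ is a large integer constant, and divide $[-1,1]$ into $N$ equal intervals. Since $k\ge Ct^2$, each of them contains at least $t$ intervals $P_i$ with even index. For every depth we reserve one such pot from each of the $N$ intervals, using different pots for different depths.

We maintain two properties of every batch. Up to the depth for which pot $i$ is reserved, $S_i$ consists of consecutive teams. At all depths, successive members of $S_i$ differ in rank by at most $6$. We now describe the split of a batch of size $w$. Put $\eta=w/n$ and $q=f'$.

\emph{Pots not reserved for this depth.} Let $S_i^+$ and $S_i^-$ be the strongest and the weakest $w'$ teams of $S_i$. We take one of them as $S_i'$, which preserves both properties. Integration by parts gives
\[
\av f{S_i^\pm}-\av f{S_i}=\int q\,d\sigma_i^\pm,
\]
where $\sigma_i^+$ is a positive and $\sigma_i^-$ a negative measure on $P_i$. Their total masses are the changes in mean strength. In absolute value, these lie between $\eta/(4K)$ and $6K\eta$. Lemma~\ref{lem:signs}, with $M=6K$, provides choices whose total effect $e(q)$ satisfies $|e(q)|\le C\eta\|q\|_H$ on $\Pi_t$.

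\emph{Pots reserved for this depth.} Define $S_i^+$ and $\sigma_i^+$ in the same way, and put $L_i(q)=\int q\,d\sigma_i^+$. For every $q$ there is a point $x_i\in P_i$ with $|L_i(q)|\ge\eta|q(x_i)|/(4K)$. By Lemma~\ref{lem:sampling},
\[
|e(q)|\le C\,\frac tN\sum_{i\text{ reserved}}|L_i(q)|\le\frac14\sum_{i\text{ reserved}}|L_i(q)|,
\]
provided that $C_2$ is large. Hence there are $\alpha_i\in[-\frac14,\frac14]$ such that
\begin{equation}\label{eq:cancel}
e+\sum_{i\text{ reserved}}\alpha_iL_i=0\qquad\text{on }\Pi_t.
\end{equation}

Fix a reserved pot $i$, and list $S_i$ in increasing order. Give its $j$th team the weight
\[
z_j=(1-\alpha_i)\frac{w'}w+\alpha_i\,\mathbf 1[j>w-w'].
\]
These weights sum to $w'$. They lie in $[\frac16,\frac23]$, because $\frac13\le w'/w\le\frac12$. The average of $f$ with these weights is $\av f{S_i}+\alpha_iL_i(q)$.

Put the $j$th team into $S_i'$ precisely when $\lfloor z_1+\dots+z_j\rfloor>\lfloor z_1+\dots+z_{j-1}\rfloor$. Then $|S_i'|=w'$. Any six consecutive teams of $S_i$ include a member of $S_i'$ and a member of $S_i''$. Since $S_i$ consisted of consecutive teams, the bound on rank differences holds in both parts.

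The distribution function of $S_i'$ differs from the weighted one by at most $1/w'$, and only on an interval of length at most $Kw/n$. Therefore
\[
\bigl|\av f{S_i'}-\av f{S_i}-\alpha_iL_i(q)\bigr|\le\frac{3K}n\|q\|_\infty.
\]

\emph{The total error.} Summing over all pots and using \eqref{eq:cancel}, we obtain
\[
|\Phi_{S'}(f)-\Phi_S(f)|\le\frac{3KN}n\|q\|_\infty.
\]
The same bound holds for $S''$, because $w'(\Phi_{S'}-\Phi_S)+(w-w')(\Phi_{S''}-\Phi_S)=0$ and $w-w'\ge w'$. A group $G$ is reached after at most $t$ splits, during which $\Phi(f)$ changes from $k\av fT$ to $k\av fG$. Dividing by $k$ proves the lemma.
\end{proof}

This brings us to the main result of the section.

\begin{theorem}\label{thm:faithful}
Let the strengths be evenly spread, and let $n$ be large.
\begin{enumerate}[(i)]
\item Every faithful draw has $k\ge c\log^2n$.
\item If $k\ge C\log^2n$ and $2k$ divides $n$, then there is a faithful draw with $k$ pots. It satisfies $\beta^*\le C\log^2n/(kn)$.
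\end{enumerate}
\end{theorem}
\begin{proof}
On $[-1,1]^2$, the derivative $\partial F/\partial y$ lies between two positive constants. Hence there are constants $c_3,C_3>0$ such that
\begin{equation}\label{eq:step}
c_3/n\le v_{i+1}(O)-v_i(O)\le C_3/n\qquad\text{for all $i<n$ and all }O.
\end{equation}

(i) Let $O,O'$ be opponent sets of a faithful draw. For $i<n$, we have $v_i(O)<v_{i+1}(O')\le v_i(O')+C_3/n$. Similarly, $v_n(O)\le v_{n-1}(O)+C_3/n<v_n(O')+C_3/n$. Thus $\varepsilon\le\beta\le C_3/n$.

Let $\mu$ spread mass $1/(n-1)$ uniformly over each interval $[s_i,s_{i+1}]$. The strengths follow $\mu$, and its density lies between two positive constants depending only on $K$. So $\mu$ is doubling, with $D$ depending only on $K$, and $\tau\le C\sqrt k$. Either $\tau>\log n$, or Theorem~\ref{thm:lower} gives $e^{-C\tau}\le C_3/n$. In both cases $\tau\ge c\log n$, and hence $k\ge c\log^2n$.

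(ii) Choose $t=\lceil C\log n\rceil\ge\log_2n$ so that the error in (P4) is at most $n^{-2}$. Lemma~\ref{lem:grouping} and Observation~\ref{obs:pair} give a draw with $k$ pots and
\[
\beta^*\le\frac{Ct^2}{kn}+\frac4{n^2}\le\frac{C\log^2n}{kn}.
\]
Once $k/\log^2n$ exceeds a large enough constant, this is less than $c_3/n$. For $i>j$ and opponent sets $O,O'$, inequality \eqref{eq:step} then gives $v_i(O)\ge v_j(O)+c_3/n>v_j(O')$.
\end{proof}

For comparison, the complete round robin has Elo bandwidth of order $1/n$, because its opponent sets differ in the team that they omit. The proof shows that, for evenly spread strengths and $2k\mid n$, this order is reached with $\Theta(\log^2n)$ matches per team and not with fewer.

\section{Connectivity}\label{sec:conn}
The draws from Observation~\ref{obs:pair} fall apart into small subleagues, which \citet{WS} argue against. In our setting this can be avoided by changing only the constants. We replace the vertices of a regular graph by groups, as \citet{MRS} do for distance magic graphs.

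\begin{corollary}\label{cor:connected}
Fix $d\ge3$, and suppose that $d$ divides $k$. Theorems~\ref{thm:upper} and~\ref{thm:faithful}(ii) remain true, with $k/d$ pots in place of $k$ pots, if we also require that the draw is connected, has diameter $O(\log n)$, and can be played in $k$ rounds.
\end{corollary}
\begin{proof}
Let $k'=k/d$. Each interval of measure $1/k'$ in the definition of $\tau(k')$ is a union of $d$ intervals $P_i$. Hence $\tau(k)/d\le\tau(k')\le\tau(k)$. Both constructions therefore give a grouping into groups of size $k'$ with the stated bounds, up to constants depending on $d$.

The number $n/k'$ of groups is even and at least $2d$. Identify the groups with the vertices of a connected bipartite $d$-regular graph of diameter $O(\log n)$. For a large number of vertices, a random such graph will do, since it has a spectral gap \citep[see][]{BDH}. For a bounded number, any connected one will do.

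Let two teams meet whenever their groups are adjacent. Every opponent set is then a union of $d$ groups, so the bounds on $\beta^*$ carry over, and with them faithfulness. The draw is connected and has diameter $O(\log n)$. It is also regular and bipartite, so by K\H{o}nig's theorem it decomposes into $k$ perfect matchings.
\end{proof}

\section{Conclusion and managerial implications}\label{sec:conclusion}
Equal average strength does not make opponent sets equally valuable, and pots alone guarantee only an envy of order $1/k$. For ratings in a fixed range that follow a doubling distribution, a well-chosen draw with the same pots does far better. Under the size and divisibility conditions of our theorems, the minimum envy is exponentially small in $\tau$. For evenly spread ratings, of order $\log^2n$ matches per team make the order of the expected table independent of who receives which opponent set.

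These results suggest that an organizer should balance several moments of the opponents' ratings. Each moment only adds linear constraints to the integer program used by \citet{WS}. They also show where the limit lies. For the densities in Table~\ref{tab:overview}, $\tau$ is governed by the widths of the top and bottom pots, so a field with few teams near the top needs more matches.

Our theorems concern expected points, and they do not address the randomness of the matches themselves. They are also asymptotic, with constants that we have not optimized. How much can be gained at sizes such as $n=36$ and $k=8$ remains a question for computation.

\end{document}
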